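# Safety Signaling on a Fixed Trial Budget: Dimension-Free Minimax Rates under Bounded Latent Confounding

Claude

*Autonomous unpublished manuscript*

**Problem definition:** Regulators screen thousands of drugs against thousands of adverse drug reactions (ADRs) using biased observational reports. Clinical trials can correct the bias, but most drug–ADR pairs have no trial events. We ask how much trial evidence the whole screen requires.

**Methodology/results:** In our model, prescriptions and ADRs are conditionally Poisson and depend on an unobserved patient type of arbitrary dimension. We assume bounded effects and biases, bounded relative variances of prescribing and ADR rates, and known observational moments. Trials are free of generalization bias and sample the monitored drugs and ADRs at random, up to bounded distortion. Then order $1/(\varepsilon\gamma^2)$ trials, containing order $\log(1/\varepsilon)/(\varepsilon^2\gamma^6)$ events in total, suffice to estimate all but an expected weighted fraction $\varepsilon$ of the causal log rate ratios to within $\gamma$. This budget does not depend on the number of drugs or ADRs. For small $\varepsilon$ and $\gamma$, both orders are necessary in the worst case. A single signaling rule attains the minimax rate for every monotone loss that has comparable Type I and Type II costs and charges for errors on effects of size 0.05.

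**Managerial implications:** The rule uses which drugs are taken together and which ADRs are reported together. With drug–ADR counts alone, the worst-case budget grows at least linearly in the numbers of drugs and ADRs.

*Key words:* Health Care Management, Pharmacovigilance, Causal Inference, Minimax Decisions.

## 1. Introduction

Drug safety surveillance has two imperfect sources of evidence. Spontaneous reports cover a vast table of drugs and ADRs, but patients who receive a drug differ from those who do not. Trials remove this confounding but reach little of the table. In an evaluation described by Painter et al. (2026), about 6% of the product–event pairs in the FDA's reporting system (FAERS) had matching trial data.

Bravo et al. (2024) propose a way to carry trial evidence across the table. They measure a drug's observational bias on a common ADR and use it to correct a rare one. In their example, gastrointestinal disorders help assess whether Bosutinib causes cardiac failure. The mechanism they describe is that an over-represented subpopulation, such as diabetic patients, shifts many ADRs at once.

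Their analysis takes the two biases to be bivariate normal with known parameters. They name parameter estimation as the most critical open direction, and they also ask about weaker assumptions and the use of several ADRs. Behind these lies a more basic question. If the subpopulations are unobserved and unlimited in number, can a limited body of trials debias the whole table?

For bounded confounding, we show that it can, apart from a small fraction of pairs. A subpopulation that links drugs to ADRs also links drugs to each other and ADRs to each other. These two co-occurrence patterns are observable. They do not determine the bias, but they confine most of it to a number of directions that depends only on the accuracy sought and the strength of confounding.

**Framework and contributions:** Our main results assume conditionally Poisson counts, bounded effects and confounding, randomly sampled trials without generalization bias, and known observational moments (Section 3). Errors are averaged over pairs.

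- **A dimension-free guarantee.** With $T$ trials and $n$ events in total, our estimator misses by $\gamma$ or more on an expected fraction of pairs that is at most a constant times
$$
\Psi(\gamma):=\min\left\{1,\ \frac1{T\gamma^2}+\sqrt{\frac{\log(e+n\gamma^6)}{n\gamma^6}}\right\}. \tag{1}
$$
The average includes untested drugs and ADRs seen in no trial. Effects need not be sparse, low rank, or independent of the biases (Theorem 1).
- **A matching lower bound.** For every $\gamma\le1/20$, no method improves on (1) by more than a constant factor in the worst case, even with unlimited patient-level observational data (Theorem 2).
- **One rule for many losses.** Signaling when the estimate is positive is minimax rate-optimal for all monotone losses that have comparable Type I and Type II costs and are positive at effect size $1/20$ (Theorem 3).
- **The value of co-occurrence data.** Without drug co-occurrence, a constant share of all drugs must be tested in the worst case. Without ADR co-occurrence, the number of trial events must be proportional to the number of ADRs (Proposition 1).

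## 2. Related Literature

Disproportionality methods work from the drug–ADR count table (DuMouchel 1999). Tatonetti et al. (2012) use co-prescribed drugs and indications as proxies for unmeasured covariates, which anticipates our use of co-occurrence. Schuemie et al. (2014) and Wu et al. (2026) learn a bias distribution from effects known to be null. We need no known nulls, and we estimate the biases themselves.

A second stream combines experimental and observational data. Kallus et al. (2018) extrapolate a bias function of assumed parametric form. Athey et al. (2020) assume that the confounders of a primary outcome are captured through a secondary one. In our setting the form of the bias is derived from observable moments.

The closest work concerns multiple treatments and outcomes. Wang and Blei (2019) proposed exploiting dependence among treatments, and D'Amour (2019) showed that this alone does not identify effects. Identification is possible with auxiliary variables or enough null treatments (Miao et al. 2023), or under conditions on a categorical confounder (Saha et al. 2026). Zheng et al. (2024) and Kang et al. (2023) bound the bias using covariances in linear factor models with a fixed number of confounders. Kang et al. show that the bias is then known up to a rotation, and our Lemma 1 is a count-data counterpart of that observation. What we add is the sharp experimental cost of resolving the ambiguity, uniformly over the dimension of the confounder.

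Methodologically, our problem resembles matrix completion. Without side information, the sample size must grow with the numbers of rows and columns (Cai and Zhou 2013). Methods with side information typically penalize or bound the rank, nuclear norm, or Frobenius norm of a core matrix (Abernethy et al. 2009, Ledent et al. 2021, Yang and Ma 2026). Our core matrix is bounded only in operator norm. We are not aware of an earlier derivation of the rate (1).

Our proofs borrow several tools:

- outcome-dependent thinning (Fithian and Hastie 2014);
- signed tensor powers (Krivine 1979);
- leave-one-out analysis of ridge regression (Zhang 2003);
- the covariance argument of Rudelson (1999);
- pointwise adaptation by intersecting intervals (Goldenshluger and Nemirovski 1997, Lepski et al. 1997).

## 3. Model

There are finitely many drugs $d$ and ADRs $j$. The regulator assigns them probability weights $\alpha_d$ and $\beta_j$. Those with positive weight are *monitored*, and all matrices below are restricted to them. For a function $h$ of pairs $x=(d,j)$, write $\langle h\rangle=\sum\alpha_d\beta_jh(d,j)$ and $\|h\|^2=\langle h^2\rangle$.

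### 3.1. Statistical model

A patient has an unobserved type $U$ in an arbitrary measurable space. Given $U$, the numbers of courses $D_d$ of the drugs are independent Poisson variables with means $a_d(U)$. Given $(U,D)$, the recorded ADR counts $Y_j$ are independent Poisson variables with means $f_j(U,D)$.

Here $f_j(u,z)$ is the rate that type $u$ would record if assigned regimen $z$. It may include heterogeneous effects, drug interactions, and type-dependent under-reporting. All unconditional means are positive and finite.

The causal rate ratio among users of drug $d$ compares their ADR rate with the rate they would have with that course removed:
$$
\theta_{dj}=\frac{\mathbb E[D_d\,f_j(U,D)]}{\mathbb E[D_d\,f_j(U,D-e_d)]},\qquad \mu_{dj}=\log\theta_{dj},
$$
where $e_d$ is the $d$th unit vector. The regulator knows the observed disproportionality and two co-occurrence matrices:
$$
R_{dj}=\frac{\mathbb E[D_dY_j]}{\mathbb ED_d\,\mathbb EY_j},\qquad
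L_{dd'}=\frac{\mathbb E[D_d(D_{d'}-\mathbf 1_{d=d'})]}{\mathbb ED_d\,\mathbb ED_{d'}},\qquad
K_{jj'}=\frac{\mathbb E[Y_j(Y_{j'}-\mathbf 1_{j=j'})]}{\mathbb EY_j\,\mathbb EY_{j'}}.
$$
Moments involving $Y$ come from reports and the population size. Moments of $D$ alone come from dispensing data, which need not be linked to the reports. Section 4.3 allows errors in all three matrices. The *bias* is $B_{dj}=R_{dj}/\theta_{dj}$.

**3.1.1. Structural assumptions.** Fix a known $\Lambda\ge3$.

**Assumption 1.** *For monitored drugs and ADRs, $L_{dd},K_{jj}\le\Lambda$ and $\theta_{dj},B_{dj}\in[1/\Lambda,\Lambda]$.*

The first condition bounds the relative variances of prescribing and ADR rates across patients. It does not limit how rare a drug or ADR may be.

**Assumption 2.** *There are $T$ independent trials with $m$ events each, and $n=Tm$. Each trial tests a monitored drug drawn from a distribution $\alpha'$. Given its drug $d$, its events are independent. Each is a monitored ADR $j$ with probability $\nu(j\mid d)$, and then lies in the treatment arm with probability $\theta_{dj}/(1+\theta_{dj})$. The unknown ratios $\alpha'_d/\alpha_d$ and $\nu(j\mid d)/\beta_j$ lie in $[1/\Lambda,\Lambda]$.*

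This describes Poisson events in two equal arms, conditioned on their total, with unknown baseline rates and no generalization bias.

### 3.2. Decision framework

A rule decides whether to signal each monitored pair. It is *wrong* on a pair if it signals when $\mu<0$ or fails to signal when $\mu>0$. For a nondecreasing loss $\ell\ge0$, its cost is
$$
\mathbb E\big\langle \ell(|\mu|)\,\mathbf 1\{\text{wrong}\}\big\rangle .
$$
This is the symmetric form of the monotone loss of Bravo et al. (2024). Type I and Type II losses that are within constant factors of $\ell$ have the same rates. A regulator who knows every effect has cost zero.

For a given table and weights, the minimax cost is the smallest worst-case cost over models satisfying Assumptions 1 and 2. Rules may use the trials and the entire law of $(D,Y)$. Let $V^*_\ell(T,n)$ be the supremum of this minimax cost over tables and weights.

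### 3.3. Proposed safety signaling approach

**Step 1: Thin the events.** Independently keep an event at pair $x$ with probability $2\Lambda/(2\Lambda+R_x)$ if it is in the treatment arm, and with probability $R_x/(2\Lambda+R_x)$ otherwise. Let $Z$ indicate the control arm. A kept event at $x$ has $Z=1$ with probability
$$
g(x)=\frac{R_x}{R_x+2\Lambda\theta_x}=\frac{B_x}{2\Lambda+B_x}. \tag{2}
$$
Its arm therefore depends on the bias alone.

**Step 2: Build features.** Define entrywise $\tilde L=L/(2\Lambda-L)$ and $\tilde K=K/(2\Lambda-K)$. These are positive semidefinite by Lemma 2. Write
$$
\tilde L_{dd'}=\sum_i\lambda_i\varphi_i(d)\varphi_i(d'),\qquad \tilde K_{jj'}=\sum_l\kappa_l\psi_l(j)\psi_l(j'),
$$
using orthonormal bases of $L^2(\alpha)$ and $L^2(\beta)$. For a scale $t>0$, set
$$
u_d=\big(\sqrt{\lambda_i}\,\varphi_i(d)\big)_i,\qquad v_j=\Big(\sqrt{\min\{\kappa_l/t^2,\,T\}}\ \psi_l(j)\Big)_l,\qquad \Phi_t(d,j)=u_d\otimes v_j .
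$$

**Step 3: Fit ridge regressions.** Let $\hat g_t=\hat w^\top\Phi_t$, where $\hat w$ minimizes
$$
\sum_{\text{kept events}}\big(Z-w^\top\Phi_t(x)\big)^2+n|w|^2 .
$$

**Step 4: Choose a scale for each pair.** Put
$$
t_0=\max\{T^{-1},n^{-1/3}\},\qquad t_*=\max\Big\{T^{-1},\sqrt{\tfrac{\log 2n}{2n}}\Big\}\le t_0 .
$$
Let $t_h=2^{-h}t_0$ and $s_h=2^h\sqrt{(h+1)t_0}$ for $h=0,\dots,H$, where $H$ is the last index with $t_H\ge t_*$. Let $I_h$ be the closed interval with center $\hat g_{t_h}(x)$ and radius $2s_h$. Take the midpoint of the last nonempty set in the sequence
$$
I_H,\quad I_H\cap I_{H-1},\quad\dots,\quad I_H\cap\dots\cap I_0 .
$$
Clip it to $[1/(2\Lambda^2+1),1/3]$ and call the result $\hat g(x)$. Signal if
$$
\hat\mu_x:=\log R_x-\log\frac{2\Lambda\,\hat g(x)}{1-\hat g(x)}>0 .
$$

The procedure needs two eigendecompositions and $O(\log 2n)$ ridge regressions. It does not use the loss function.

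### 3.4. Count-based safety signaling approach

As a benchmark, call a rule *count-based* if it uses only the trials, the means of $D$ and $Y$, and $R$. Such a rule may borrow across drugs and ADRs in any way, but it does not see $L$ or $K$.

## 4. Analytical Results

Throughout, $C$ denotes a constant depending only on $\Lambda$, and $c>0$ an absolute constant. Set $\Psi(0)=1$. Proofs are in the e-companion.

### 4.1. Optimal policy

We first relate the bias to the co-occurrence matrices.

**Lemma 1.** *Under Assumption 1, the matrix $\begin{pmatrix}L&B\\B^\top&K\end{pmatrix}$ is positive semidefinite.*

This structure survives the nonlinear transformation (2).

**Lemma 2.** *Under Assumption 1, $\tilde L$ and $\tilde K$ are positive semidefinite with diagonal entries at most 1, so $\sum_i\lambda_i\le1$ and $\sum_l\kappa_l\le1$. There is a matrix $W$ with $\|W\|_{\rm op}\le1$ such that*
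$$
g(d,j)=\sum_{i,l}\sqrt{\lambda_i\kappa_l}\,W_{il}\,\varphi_i(d)\psi_l(j).
$$

Lemma 2 explains why the size of the table is irrelevant. At most $1/t$ eigenvalues on each side exceed $t$. The terms involving a smaller eigenvalue have total squared norm at most $2t$. Thus $1/t^2$ unknown numbers describe $g$ to mean-square accuracy $2t$.

**Theorem 1.** *Under Assumptions 1 and 2, for any numbers of drugs and ADRs,*
$$
\mathbb E\left\langle\frac1{\Psi(|\hat\mu-\mu|)}\right\rangle\le C .
$$
*In particular, $\mathbb E\langle\mathbf 1\{|\hat\mu-\mu|\ge\gamma\}\rangle\le C\,\Psi(\gamma)$ for every $\gamma>0$.*

Both terms of $\Psi$, including the logarithm, are unavoidable.

**Theorem 2.** *For all $T,m\ge1$ and $0<\gamma\le1/20$, there are a table with uniform weights and a finite family of models with the following properties. The models satisfy Assumptions 1 and 2 and share the same law of $(D,Y)$. Every rule has*
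$$
\mathbb E\big\langle\mathbf 1\{\text{wrong and }|\mu|\ge\gamma\}\big\rangle\ge c\,\Psi(\gamma)
$$
*in at least one of them. The same lower bound holds for the expected fraction of pairs that an estimator misses by $\gamma$ or more.*

So higher-order co-occurrence cannot improve the worst-case rate. Solving $\Psi(\gamma)\asymp\varepsilon$ gives the trial budget.

**Corollary 1.** *Let $\gamma\le1/20$, and let $\varepsilon$ be below a small absolute constant. Suppose all but an expected fraction $\varepsilon$ of effects must be estimated to within $\gamma$, uniformly over tables and models satisfying Assumptions 1 and 2. Up to constants depending on $\Lambda$, it is necessary and sufficient that*
$$
T\gtrsim\frac1{\varepsilon\gamma^2}\qquad\text{and}\qquad n\gtrsim\frac{\log(1/\varepsilon)}{\varepsilon^2\gamma^6}.
$$

The two theorems also determine the optimal signaling cost.

**Theorem 3.** *For every nondecreasing $\ell\ge0$,*
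$$
c\sup_{0<\gamma\le1/20}\ell(\gamma)\Psi(\gamma)\ \le\ V^*_\ell(T,n)\ \le\ C\sup_{0<\gamma\le\log\Lambda}\ell(\gamma)\Psi(\gamma).
$$
*The rule of Section 3.3 meets the upper bound under Assumptions 1 and 2. If $\ell(1/20)>0$, the two suprema differ by a factor of at most $\ell(\log\Lambda)/\ell(1/20)$, so the rule is minimax rate-optimal.*

**Table 1. Minimax signaling cost for $n\ge2$**

| Loss $\ell(\gamma)$ | Order of $V^*_\ell(T,n)$ |
|---|---|
| $\gamma^k$, $0<k\le2$ | $T^{-k/2}+n^{-k/6}$ |
| $\gamma^k$, $2<k<3$ | $T^{-1}+n^{-k/6}$ |
| $\gamma^k$, $k\ge3$ | $T^{-1}+\sqrt{(\log n)/n}$ |
| $\mathbf 1\{\gamma\ge\gamma_0\}$, fixed $0<\gamma_0\le1/20$ | $T^{-1}+\sqrt{(\log n)/n}$ |

*Note:* Constants depend on $\Lambda$ and the loss. A lump-sum loss with no indifference band has worst-case cost of order 1, because effects may be arbitrarily close to zero.

The change at $k=3$ reflects two kinds of difficult population. When $k<3$, the event term is driven by small biases spread over the whole table. When $k\ge3$, it is driven by large biases on a few pairs whose locations are unknown.

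### 4.2. Benefit of co-occurrence data

**Proposition 1.** *Consider $N_1$ monitored drugs and $N_2$ monitored ADRs with uniform weights. Restrict attention to models that satisfy Assumptions 1 and 2, have four patient types, and have $|\mu|\ge\log(3/2)$ on every pair. The worst-case expected fraction of wrong decisions is at least*

*(i) $\frac12(1-T/N_1)$ for any count-based rule, even if it is also given $K$;*

*(ii) $\frac12(1-n/N_2)$ for any count-based rule, even if it is also given $L$.*

With a fixed budget and a growing table, count-based rules are thus no better than coin flips in the worst case. On the same models, our rule errs on an expected fraction at most $C(T^{-1}+\sqrt{(\log 2n)/n})$.

### 4.3. Sensitivity to misspecification

Suppose the procedure is run with inputs $R',L',K'$ obtained independently of the trials. Assume that $R'>0$ entrywise and that $L',K'$ are positive semidefinite with diagonal entries at most $\Lambda$. Suppose also that the trials have rate ratios $\theta'\in[1/\Lambda,\Lambda]$ in place of $\theta$. Define
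$$
\delta=\|\log(R'/R)\|^2+\|\log(\theta'/\theta)\|^2+\|L'-L\|_{L^2(\alpha\otimes\alpha)}+\|K'-K\|_{L^2(\beta\otimes\beta)} .
$$

**Proposition 2.** *If Assumptions 1 and 2 otherwise hold, then conditionally on the inputs, for every $\gamma>0$,*
$$
\mathbb E\langle\mathbf 1\{|\hat\mu-\mu|\ge\gamma\}\rangle\le C\big(\Psi(\gamma)+\delta/\gamma^2\big).
$$

This covers observational sampling error and generalization bias. The regulator need not know $\delta$.

## 5. Discussion and Conclusions

Under our assumptions, the shared-subpopulation mechanism of Bravo et al. (2024) supports debiasing of nearly the whole table without a bias distribution. The trial budget is governed by the strength of confounding and the accuracy sought. It does not depend on the numbers of drugs, ADRs, or subpopulations.

The results have four main limitations.

1. The guarantee is an average over pairs, with weights comparable to trial frequencies. No dimension-free guarantee for each pair is possible. In EC.4, take $\rho=1$ and let $W$ have a single nonzero entry $\pm1$. That pair has rate ratio $2$ or $2/3$, and in a large table the trials are unlikely to see it.
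2. Extra reporting prompted by the drug itself, such as after publicity, enters $\theta$ but not the trial rate ratio. It contributes to $\delta$ and is not removed.
3. The lower bounds use heterogeneous, interacting effects. Stronger assumptions on the effects could allow faster rates.
4. We have not optimized the constants or tested the rule on data. In practice $\Lambda$ may be large unless the analysis is confined to a therapeutic area.

---

# E-Companion: Proofs

## EC.1. Structure of the bias

**Proof of Lemma 1.** For nonnegative $h$, the Poisson law gives
$$
\mathbb E[D_d\,h(U,D-e_d)]=\mathbb E[a_d(U)\,h(U,D)].
$$
The denominator of $\theta_{dj}$ is therefore $\mathbb E[a_d(U)f_j(U,D)]$. Its numerator is $\mathbb E[D_dY_j]$. Put $A_d=a_d(U)/\mathbb ED_d$ and $F_j=f_j(U,D)/\mathbb EY_j$. Then $B_{dj}=\mathbb E[A_dF_j]$.

The second factorial moments of independent Poisson variables give $L_{dd'}=\mathbb E[A_dA_{d'}]$ and $K_{jj'}=\mathbb E[F_jF_{j'}]$. So the block matrix is a Gram matrix. ∎

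**Proof of Lemma 2.** Let $M$ be the block matrix divided by $2\Lambda$. Its entries lie in $[0,1/2]$. By the Schur product theorem, each entrywise power $M^{\circ p}$ is positive semidefinite. It remains so when its off-diagonal blocks are multiplied by $(-1)^{p-1}$, since this is conjugation by a diagonal sign matrix. Summing over $p\ge1$ gives
$$
\begin{pmatrix}\tilde L&g\\g^\top&\tilde K\end{pmatrix}\succeq0,
$$
with diagonal entries at most 1.

A block matrix $\begin{pmatrix}P&G\\G^\top&Q\end{pmatrix}\succeq0$ has $G=P^{1/2}WQ^{1/2}$ for some $W$ with $\|W\|_{\rm op}\le1$ (Horn and Johnson 2013, Section 7.7). Apply this in the bases $(\varphi_i)$ and $(\psi_l)$. Finally, $\sum_i\lambda_i=\sum_d\alpha_d\tilde L_{dd}\le1$, and likewise for the $\kappa_l$. ∎

## EC.2. Ridge regression at one scale

The features satisfy
$$
|u_d|\le1,\qquad |v_j|\le1/t,\qquad \sum_j\beta_jv_jv_j^\top\preceq T\,I. \tag{EC.1}
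$$
Let $\bar g_t$ be the ridge fit obtained by replacing each response $Z$ with its mean $g(x)$.

**Lemma EC.1.** *For $t\ge t_*$, every pair $x$, and every $s>0$:*

*(a) $\mathbb P(|\hat g_t(x)-\bar g_t(x)|>s)\le2\exp(-8nt^2s^2)$.*

*(b) $\mathbb E\|\bar g_t-g\|^2\le C\inf_w\{\|w^\top\Phi_t-g\|^2+|w|^2\}$.*

**Proof.** (a) Condition on the locations of all events and on which are kept. The kept responses are then independent Bernoulli variables with means (2).

Let $X$ be their feature matrix. The difference $\hat g_t(x)-\bar g_t(x)$ is a linear combination of the centered responses, with coefficient vector $X(X^\top X+nI)^{-1}\Phi_t(x)$. This vector has norm at most $1/(2t\sqrt n)$, because $\sigma/(\sigma^2+n)\le1/(2\sqrt n)$ for all $\sigma\ge0$. Hoeffding's inequality gives (a).

(b) Let $p(x)$ be the probability that a given event lies at $x$ and is kept, and write $\|h\|_p^2=\sum_xp(x)h(x)^2$. An event at $x$ is kept with probability at least $\min\{1,\theta_x\}/(1+\theta_x)\ge1/(1+\Lambda)$. By Assumption 2, the norms $\|\cdot\|_p$ and $\|\cdot\|$ are therefore equivalent up to a factor $C$.

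*Adding one trial.* Introduce an independent trial $T+1$. For trial $s$, let $X_s$ be its $m$-row feature matrix and $y_s$ its vector of values $g(x)$. In both, the rows of discarded events are zero.

Let $w^-$ and $w^+$ minimize $\sum_s|X_sw-y_s|^2+n|w|^2$, with the sum taken over $s\le T$ and $s\le T+1$, respectively. Thus $\bar g_t=(w^-)^\top\Phi_t$. Write $X=X_{T+1}$, $r^\pm=Xw^\pm-y_{T+1}$, and $G=nI+\sum_{s\le T}X_s^\top X_s$. Subtracting the normal equations gives $w^--w^+=G^{-1}X^\top r^+$. Hence
$$
|r^-|\le\big(1+\|X\|_{\rm op}^2/n\big)\,|r^+|. \tag{EC.2}
$$
The $T+1$ trials are exchangeable, and $w^+$ minimizes their objective. So for any fixed $w$,
$$
\mathbb E|r^+|^2\le m\|w^\top\Phi_t-g\|_p^2+\frac{n|w|^2}{T+1}\le m\big(\|w^\top\Phi_t-g\|_p^2+|w|^2\big). \tag{EC.3}
$$

*Bounding the influence of that trial.* Let $S=\sum v_jv_j^\top$, summed over the ADRs of events $2,\dots,m$ of trial $T+1$. All its events share one drug, so $\|X\|_{\rm op}^2\le t^{-2}+\|S\|_{\rm op}$. Condition on the drug and put $\sigma=\mathbb E\|S\|_{\rm op}$. By (EC.1) and Assumption 2, $\|\mathbb ES\|_{\rm op}\le\Lambda n$.

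For symmetric matrices $M_i$ of dimension at most $m$ and independent fair signs $\epsilon_i$,
$$
\mathbb E\Big\|\sum\epsilon_iM_i\Big\|_{\rm op}\le\Big(2\log(2m)\,\Big\|\sum M_i^2\Big\|_{\rm op}\Big)^{1/2}
$$
(Tropp 2015, Theorem 4.1.1). Symmetrize $S-\mathbb ES$ and apply this inequality on the span of the sampled vectors, where $\sum M_i^2\preceq t^{-2}S$. With Jensen's inequality,
$$
\sigma\le\Lambda n+\frac2t\sqrt{2\sigma\log 2m}\le\Lambda n+\frac\sigma2+\frac{4\log2m}{t^2}.
$$
Since $t^2\ge\log(2n)/(2n)$, we obtain $\sigma\le(2\Lambda+16)n$ and $t^{-2}\le3n$.

Let $\mathcal G=\{\|X\|_{\rm op}^2\le(4\Lambda+35)n\}$. By Markov's inequality, $\mathcal G$ has probability at least $1/2$ given the first $T$ trials and the drug and first event of trial $T+1$. Since $\mathcal G$ is symmetric in that trial's events,
$$
\mathbb E\big[|r^-|^2\mathbf 1_{\mathcal G}\big]=m\,\mathbb E\big[(r_1^-)^2\mathbf 1_{\mathcal G}\big]\ge\frac m2\,\mathbb E\|\bar g_t-g\|_p^2 .
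$$
Combining this with (EC.2) and (EC.3) proves (b). ∎

We next evaluate the infimum in (b). Put $\omega_{il}=\lambda_i\min\{\kappa_l/t^2,T\}$. By Lemma 2 and coordinatewise minimization, the infimum equals $\sum\lambda_i\kappa_lW_{il}^2/(1+\omega_{il})$. We have
$$
\frac1{1+\omega_{il}}\le\frac1{1+\lambda_i\kappa_l/t^2}+\frac1{1+T\lambda_i}.
$$
Every row and column of $W$ has norm at most 1. The infimum is therefore at most $J(t)+1/T$, where
$$
J(t)=\sum_{i,l}W_{il}^2\min\{\lambda_i\kappa_l,\,t^2\}.
$$
For $z\ge0$, summing two geometric series gives $\sum_h\min\{z^2,t_h^2\}/t_h\le4z$. Using $t_H\ge1/T$,
$$
\sum_{h=0}^H\frac{J(t_h)+1/T}{t_h}\le4\sum_{i,l}W_{il}^2\sqrt{\lambda_i\kappa_l}+2\le2\sum_{i,l}W_{il}^2(\lambda_i+\kappa_l)+2\le6. \tag{EC.4}
$$

## EC.3. Upper bounds

**Lemma EC.2.** *The function $\Psi$ has the following properties.*

*(i) It is nonincreasing, and $\Psi(\gamma)\le a^3\Psi(a\gamma)$ for $a\ge1$.*

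*(ii) $\Psi(s_h)\ge t_h/s_h^2=8^{-h}/(h+1)$ for $0\le h\le H$.*

*(iii) $\Psi(\gamma)\ge t_H/(4\gamma^2)$ for $s_H\le\gamma\le1$.*

**Proof.** (i) This holds because $\log(e+y)$ increases in $y$ and $\log(e+y)/y$ decreases.

(ii) If $t_0=1/T$, then $H=0$ and $\Psi(s_0)=1$. Otherwise $ns_h^6=64^h(h+1)^3$ and $\log(e+ns_h^6)\ge h+1$, which gives the bound.

(iii) We have $t_H\le s_H^2\le\gamma^2$ and $t_H<2t_*$. The claim follows at once if $t_*=1/T$. Otherwise, note that for $\gamma\le1$,
$$
\log2n=\log(2n\gamma^6)+3\log\gamma^{-2}\le5\gamma^{-2}\log(e+n\gamma^6).
$$
The square-root term in (1) is then at least $\sqrt{2/5}\,t_*/\gamma^2\ge t_H/(4\gamma^2)$. ∎

**Proof of Theorem 1.** At a given pair, let $e_h=|\hat g_{t_h}-g|$, $Q_h=e_h^2\mathbf 1\{e_h>2s_h\}$, and $\Delta=|\hat g-g|\le1$. Clipping cannot increase the error, because $g$ lies in the clipping interval.

Consider the largest $h$, if there is one, with $e_h>2s_h$. Every interval with a larger index contains $g$. Their intersection is nonempty, so each also contains the selected midpoint. There are three cases.

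- **(A) No such $h$ exists.** Then $\Delta\le4s_0$, and $1/\Psi(\Delta)\le64$.
- **(B) $h<H$.** Then $\Delta\le4s_{h+1}\le12s_h$. By Lemma EC.2(i) and (ii), $1/\Psi(\Delta)\le12^3s_h^2/t_h\le12^3Q_h/t_h$.
- **(C) $h=H$.** The midpoint lies in $I_H$, so $\Delta\le e_H+2s_H\le2e_H$. Apply part (ii) if $\Delta\le s_H$ and part (iii) otherwise. Either way, $1/\Psi(\Delta)\le16Q_H/t_H$.

In all cases,
$$
\frac1{\Psi(\Delta)}\le64+12^3\sum_{h=0}^H\frac{Q_h}{t_h}. \tag{EC.5}
$$

Put $\zeta_h=\hat g_{t_h}-\bar g_{t_h}$. Considering which of $|\zeta_h|$ and $|\bar g_{t_h}-g|$ is larger shows that
$$
Q_h\le4(\bar g_{t_h}-g)^2+4\zeta_h^2\,\mathbf 1\{|\zeta_h|>s_h\}.
$$
Since $nt_h^2s_h^2\ge h+1$, integrating the tail in Lemma EC.1(a) gives
$$
\mathbb E\big[\zeta_h^2\mathbf 1\{|\zeta_h|>s_h\}\big]\le3s_h^2e^{-8(h+1)}.
$$
Hence
$$
\mathbb E\langle Q_h\rangle\le4\,\mathbb E\|\bar g_{t_h}-g\|^2+12\,t_h\,8^h(h+1)e^{-8(h+1)}. \tag{EC.6}
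$$
Lemma EC.1(b) and (EC.4)–(EC.6) now give $\mathbb E\langle1/\Psi(\Delta)\rangle\le C$.

The logit function is $5\Lambda^2$-Lipschitz on the clipping interval, so $|\hat\mu-\mu|\le5\Lambda^2\Delta$. Lemma EC.2(i) yields the first claim, and Markov's inequality yields the second. ∎

**Proof of Proposition 2.** Kept events now have mean $g'=B'/(2\Lambda+B')$, where $B'=R'/\theta'$. Since $|g'-g|\le|\log(B'/B)|/4$, we have $\|g'-g\|^2\le\delta$.

As in Lemma 2, $\tilde L'$ and $\tilde K'$ are positive semidefinite with diagonal entries at most 1. View all matrices as operators between $L^2(\alpha)$ and $L^2(\beta)$, so that $\|\cdot\|$ is the Hilbert–Schmidt norm and $g=\tilde L^{1/2}W\tilde K^{1/2}$. Define $g''=\tilde L'^{1/2}W\tilde K'^{1/2}$.

The map $z\mapsto z/(2\Lambda-z)$ is 1-Lipschitz on $[-\Lambda,\Lambda]$. So $\tilde L'-\tilde L$ and $\tilde K'-\tilde K$ have operator norm at most $\delta$. For $P,Q\succeq0$, we have $\|P^{1/2}-Q^{1/2}\|_{\rm op}\le\|P-Q\|_{\rm op}^{1/2}$ (Bhatia 1997, Theorem X.1.1). Each of the four square roots has Hilbert–Schmidt norm at most 1. Therefore $\|g''-g\|\le2\sqrt\delta$.

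Lemma EC.1 uses no structure of the regression function, so it applies to $g'$. The bound (EC.4) applies to $g''$. By the triangle inequality, $\mathbb E\|\bar g_{t_h}-g\|^2\le C(t_h+\delta)$. Then (EC.6) gives $\mathbb E\langle Q_h\rangle\le C(t_h+\delta)$.

We now bound the expected weight of $\{\Delta\ge\gamma\}$. The required bound is trivial unless $4s_0<\gamma\le1$, and in that range case (A) cannot occur.

Case (B) requires $s_h\ge\gamma/12$. It contributes at most $C\sum(t_h+\delta)/s_h^2$, summed over those $h$. The terms decrease geometrically, so Lemma EC.2 bounds the sum by $C(\Psi(\gamma)+\delta/\gamma^2)$.

Case (C) contributes at most $C(t_H+\delta)/\max\{s_H,\gamma\}^2$. By Lemma EC.2(ii) and (iii), this has the same bound.

Finally, $|\hat\mu-\mu|\le|\log(R'/R)|+5\Lambda^2\Delta$. Chebyshev's inequality for the first term and Lemma EC.2(i) for the second complete the proof. ∎

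## EC.4. Lower bounds

We first build models with different effects and identical observational data.

Take $N_1$ monitored drugs and $N_2$ monitored ADRs, with $\alpha,\beta,\alpha'$, and $\nu$ uniform. Let $U=(\xi,\eta,\eta')$, where $\xi\in\{\pm1\}^{N_1}$ and $\eta\in\{\pm1\}^{N_2}$ have mean zero. The vector $\eta'$ has the law of $\eta$ and is independent of $(\xi,\eta)$.

Add one unmonitored drug, labeled 0. Let $\tau=(\log2)/2$, let $\bar\xi$ be the average coordinate of $\xi$, and fix $\rho\in[2/3,1]$. Set
$$
a_d=\frac{\tau(1+\xi_d)}{N_1},\qquad a_0=\tau(1-\bar\xi),\qquad
f_j(U,z)=\begin{cases}1-\eta_j,&z=0,\\ \rho\,(1-\eta'_j),&z\ne0.\end{cases}
$$
Multiplying every $f_j$ by a small constant makes the ADRs as rare as desired and changes none of the ratios below.

**Lemma EC.3.** *This model satisfies Assumption 1. The law of $(D,Y)$ depends only on $\rho$ and the separate laws of $\xi$ and $\eta$. Moreover,*
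$$
R_{dj}=\frac{2\rho}{1+\rho},\qquad \theta_{dj}=\frac{2\rho}{1+\rho-\mathbb E[\xi_d\eta_j]} .
$$

**Proof.** The total prescribing rate is $\log2$ for every type. So $\{D=0\}$ has probability $1/2$ and is independent of $U$. The law of $D$ depends only on the law of $\xi$. Given $D=0$, the vector of ADR rates has the law of $1-\eta$. Given any other value of $D$, it has the law of $\rho(1-\eta)$. This proves the claim about $(D,Y)$.

Direct calculation gives $\mathbb EY_j=(1+\rho)/2$, $\mathbb E[D_dY_j]=\rho\,\mathbb ED_d$, and $B_{dj}=(1+\rho-\mathbb E[\xi_d\eta_j])/(1+\rho)$. The two formulas follow. Also $L_{dd}=2$, $K_{jj}=4(1+\rho^2)/(1+\rho)^2\le3$, $\theta\in[1/2,2]$, and $B\in[2/5,8/5]$. ∎

Now let $N_1=N_2=r$, and let $W$ be any $r\times r$ matrix with $\|W\|_{\rm op}\le1$. There are jointly Gaussian vectors, each standard normal, with cross-covariance $W$. Let $\xi$ and $\eta$ be their coordinatewise signs.

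Each is uniform on the cube, so the law of $(D,Y)$ does not depend on $W$. Sheppard's formula gives $\mathbb E[\xi_d\eta_j]=\chi(W_{dj})$, where $\chi(z)=\frac2\pi\arcsin z$. For $w_0\in[0,1/2]$, choose $\rho=1-\chi(w_0)$. Then $\mu_{dj}=M(W_{dj})$, where
$$
M(z)=\log\frac{2\rho}{1+\rho-\chi(z)} .
$$
The function $M$ is increasing and vanishes at $w_0$. Since $\chi'\ge2/\pi$, $|\chi(z)|\le|z|$, and $2/3\le1+\rho-\chi(z)\le3$,
$$
|M(z)|\ge\frac{2}{3\pi}|z-w_0|,\qquad |M(z)-M(0)|\le\frac32|z|. \tag{EC.7}
$$

**Proof of Theorem 2.** Put $b=20\gamma\le1$. We give one prior on $W$ for each term of $\Psi$.

*The number of trials.* Take $w_0=0$. Let $q$ be the largest power of two with $q\le b^{-2}$. Let $r$ be the smallest multiple of $q$ with $r\ge2T$. Form a block-diagonal matrix whose blocks are $b$ times a $q\times q$ Hadamard matrix. Multiply its rows by independent fair signs to obtain $W$. Then $\|W\|_{\rm op}=b\sqrt q\le1$.

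By (EC.7), each row has $q$ pairs with $|\mu|\ge\gamma$, and the signs of these effects flip with the row's sign. At least $r/2$ drugs are untested. Given the data, their row signs remain fair. Every rule therefore has average expected error weight at least
$$
\frac{q}{4r}\ge\frac{q}{4(2T+q)}\ge c\min\Big\{1,\frac1{T\gamma^2}\Big\}. \tag{EC.8}
$$

*The number of events.* Take $w_0=b/2$ and $y=n\gamma^6$. For an absolute constant $c_0\le1/128$ to be chosen, set
$$
p=c_0\min\Big\{1,\sqrt{\log(e+y)/y}\Big\},\qquad r=\Big\lfloor\frac1{128\,p\,b^2}\Big\rfloor\ge\frac1{256\,p\,b^2}.
$$
Let $X$ be an $r\times r$ matrix with independent entries equal to $b$, $-b$, and $0$ with probabilities $p$, $p$, and $1-2p$. Obtain $W$ by replacing each singular value $\sigma_i$ of $X$ with $\min\{\sigma_i,1\}$. Then $\|W\|_F\le\|X\|_F$ and
$$
\|X-W\|_F^2=\sum_i(\sigma_i-1)_+^2\le\frac14\sum_i(\sigma_i^2-1)_+^2 .
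$$
The last sum is the squared Frobenius distance from $XX^\top$ to the set of symmetric matrices $P\preceq I$.

Let $k_d$ count the nonzero entries in row $d$ of $X$. Compare $XX^\top$ with the diagonal matrix whose entries are $b^2\min\{k_d,1\}$. Each diagonal position contributes at most $b^4\,\mathbb E[k_d(k_d-1)]\le4r^2p^2b^4$ in expectation. Each off-diagonal position contributes $4rp^2b^4$. Hence
$$
\mathbb E\|X-W\|_F^2\le2r^3p^2b^4 .
$$

Call a pair *distorted* if $|X_{dj}-W_{dj}|>b/4$. The expected fraction of distorted pairs is at most $32rp^2b^2\le p/4$. Let $S_{dj}=\mathbf 1\{X_{dj}=b\}$. By (EC.7), an undistorted pair has $|\mu_{dj}|\ge b/(6\pi)\ge\gamma$, and it has $\mu_{dj}>0$ exactly when $S_{dj}=1$.

Next we bound the information in the trials. The event locations are independent of $X$, and each is uniform on the table. Two Bernoulli laws whose logits differ by $z$ have Kullback–Leibler divergence at most $z^2/8$. Comparing with the model $W=0$ and using (EC.7),
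$$
I(X;\text{trials})\le n\cdot\frac9{32}\cdot\frac{\mathbb E\|W\|_F^2}{r^2}\le npb^2 . \tag{EC.9}
$$

Suppose a rule's signals disagree with $S$ on an expected fraction at most $p/2$ of pairs. Let $\mathsf H$ be the binary entropy. The entries of $S$ are independent Bernoulli($p$) variables. Fano's inequality for each entry and the concavity of $\mathsf H$ give
$$
I(X;\text{trials})\ge r^2\big(\mathsf H(p)-\mathsf H(p/2)\big)\ge\frac{r^2p}{2}\log\frac{1-p}p\ge\frac{r^2p}4\log\frac1p .
$$
Together with (EC.9), this implies
$$
\log(1/p)\le2^{18}nb^6p^2\le2^{18}\,20^6\,c_0^2\log(e+y).
$$
On the other hand,
$$
\frac1p\ge128\max\Big\{1,\sqrt{y/\log(e+y)}\Big\}\ge(e+y)^{1/4}.
$$
The last two displays are incompatible for small enough $c_0$.

So every rule disagrees with $S$ on an expected fraction greater than $p/2$. After removing distorted pairs, its average expected weight of wrong decisions with $|\mu|\ge\gamma$ is at least $p/4$.

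The larger of $p/4$ and the bound (EC.8) is at least $c\Psi(\gamma)$. Both priors have finite support, so some model in the corresponding family attains this bound. For an estimator, apply the result to the rule that signals when the estimate is positive. ∎

**Proof of Proposition 1.** Use Lemma EC.3 with $\rho=1$. Let $\zeta,\zeta'$ be independent fair signs, which gives four patient types. For fixed sign vectors $z$ and $y$, put $\xi_d=z_d\zeta$, $\eta_j=y_j\zeta$, and $\eta'_j=y_j\zeta'$. The means of $D$ and $Y$ do not depend on $(z,y)$, and $R\equiv1$. The effects are
$$
\theta_{dj}=\frac{2}{2-z_dy_j}\in\{2,\,2/3\}.
$$

For (i), fix $y\equiv1$ and draw $z$ uniformly. Then $K\equiv2$. Given the rule's information, $z_d$ is a fair sign for each of the at least $N_1-T$ untested drugs. Each decision in those rows is wrong with probability $1/2$.

For (ii), fix $z\equiv1$ and draw $y$ uniformly. Then $L\equiv2$. The same argument applies to the at least $N_2-n$ ADRs that appear in no trial. ∎

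## EC.5. Budgets and signaling costs

**Proof of Corollary 1.** By Theorem 1, $\Psi(\gamma)\le\varepsilon/C$ is sufficient. By Theorem 2, $\Psi(\gamma)\le\varepsilon/c$ is necessary. For small $\varepsilon$, these conditions say that both terms in (1) are at most a constant times $\varepsilon$. With $y=n\gamma^6$, the condition $\log(e+y)/y\lesssim\varepsilon^2$ is equivalent to $y\gtrsim\varepsilon^{-2}\log(1/\varepsilon)$. ∎

**Proof of Theorem 3.** The lower bound follows from Theorem 2 and the monotonicity of $\ell$.

If our rule is wrong on a pair, then $|\hat\mu-\mu|\ge|\mu|$. Since $|\mu|\le\log\Lambda$ and $\Psi$ is nonincreasing,
$$
\ell(|\mu|)\,\mathbf 1\{\text{wrong}\}\le\frac{\sup_{0<\gamma\le\log\Lambda}\ell(\gamma)\Psi(\gamma)}{\Psi(|\hat\mu-\mu|)} .
$$
Theorem 1 gives the upper bound. For $1/20\le\gamma\le\log\Lambda$, we have $\ell(\gamma)\Psi(\gamma)\le\ell(\log\Lambda)\Psi(1/20)$, which compares the two suprema.

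For Table 1, $\Psi$ is within a factor of 2 of the sum of its two terms, each capped at 1. Multiplied by $\gamma^k$, the first has supremum of order $T^{-\min\{k,2\}/2}$. With $y=n\gamma^6$, the second becomes
$$
n^{-k/6}\,y^{k/6}\min\Big\{1,\sqrt{\log(e+y)/y}\Big\}.
$$
Up to constants, this is largest at $y\asymp1$ when $k<3$ and at $y\asymp n$ when $k\ge3$. For the loss with an indifference band, the supremum is $\Psi(\gamma_0)$. ∎
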